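\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,times}
\usepackage[hidelinks]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\e{\mathbf{e}}
\def\one{\mathbf{1}}
\def\diag{\mathrm{diag}}
\def\Tran{\mathrm{Tran}}
\def\nssvd{\mathsf{NS\textrm{-}SVD}}
\newcommand{\spara}[1]{\paragraph{#1}}

\title{Learning Mixtures of Markov Chains in Polynomial Time\\ Whenever the Data Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Records of how people move between web pages, songs or jobs are commonly modeled by a mixture of $L$ Markov chains on $n$ states. Known efficient algorithms for recovering the chains need either a rank condition on trails of constant length, or well-separated chains and long trails. We ask which mixtures can be recovered in polynomial time.

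We show that doubling the trail length essentially removes the computational difficulty. Assume that the starting and stationary probabilities are at least inverse polynomial. If an estimator of unlimited power can recover the mixture from $N$ trails of length $m$, then our algorithm recovers it from trails of length $2m$ plus logarithmically many mixing times. Its running time is polynomial in $N$, $n$, $L$, $m$, the mixing time and the inverse accuracy. The chains may be disconnected, and $L$ may be unknown and far larger than $n$. A corresponding theorem holds in transportation distance, where chains may be arbitrarily close. For separated chains, the trail length needed in polynomial time depends on $L$ as $\log L$ instead of $L^{3/2}$. The main tool is a Newton--Schulz iteration on functions of trails, which prevents errors from compounding as the trails grow.
\end{abstract}

\section{Introduction}
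\label{sec:intro}

A single Markov chain rarely describes a whole population. Already in the 1950s, a study of labor mobility divided workers into types with different dynamics~\cite{BKM55}, and the same model is now fitted to browsing sessions, playlists and economic panel data. The type behind a trail is hidden, so the chains must be recovered from unlabeled trails.

A mixture $\M$ consists of stochastic matrices $M^1,\dots,M^L\in\R^{n\times n}$ and starting probabilities $s^\ell_i$ of total mass one. To draw a trail $X_1,X_2,\dots$, we pick the pair $(\ell,i)$ with probability $s^\ell_i$ and run chain $\ell$ from $X_1=i$. A trail of length $m$, or $m$-trail, has $m$ states.

Gupta, Kumar and Vassilvitskii~\cite{GKV16} recover $\M$ from the exact law of its 3-trails, provided that $n\ge 2L$ and a rank condition holds. Spaeh and Tsourakakis~\cite{ST23}, whose paper is our starting point, allow disconnected chains and estimate $L$ from singular values. They ask for weaker conditions under which exact or partial recovery can be guaranteed. Related rank conditions appear in econometrics~\cite{KS09,HJ23}. Spectral methods for hidden Markov models~\cite{MR06,HKZ12,AHK12,BCPV19} can weaken such conditions by using windows of $m$ states, at the price of tables with $n^{\Theta(m)}$ entries.

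A second line of work clusters the trails. For separated chains with mixing time $\tau$, Kausik, Tan and Tewari~\cite{KTT23} use trails of length about $L^{3/2}\tau$, times a polynomial in the inverse separation. Lee et al.~\cite{LJPY26} obtain nearly optimal clustering error with an algorithm that begins by estimating a chain from each single trail.

These approaches leave a wide gap. Appendix~\ref{sec:example} describes rapidly mixing chains for which trails of length $\log_2L$ do not determine the mixture, so that the tables need more than $n^{\log_2 L}$ entries. Trails of length $O(\log(nL))$ do determine it, but the clustering guarantees above do not apply to them.

In this work we compare ourselves directly with what is statistically possible. Our contributions are the following.

\begin{itemize}
\item We recover the mixture in fully polynomial time whenever the laws of the chains on past and future windows of $m$ states are robustly linearly independent (Theorem~\ref{thm:main}). If all starting and transition probabilities are at least inverse polynomial, trails of length $2m+1$ suffice, and length $2m-2$ may not.

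\item If any estimator recovers the mixture from $N$ trails of length $m$, then we recover it in time polynomial in $N$ and the other parameters, from trails of length $2m+\tilde O(\tau)$ (Theorem~\ref{thm:nogap}). For chains at distance $\Delta$ from each other, the length is $O(\tau\Delta^{-2}\log L)+\tilde O(\tau)$ (Corollary~\ref{cor:sep}).

\item We prove the same comparison for partial recovery in transportation distance, with a polynomial loss in accuracy (Theorem~\ref{thm:tran}). It needs no independence or separation.
\end{itemize}

The results assume inverse-polynomial lower bounds on the starting and stationary probabilities. Our polynomials have large degree, and we report no experiments. We use trails of length at least five, so our method does not replace those of~\cite{GKV16,ST23} when only 3-trails are available.

\spara{Outline} Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:method} presents the algorithm. Section~\ref{sec:param} shows that its conditions are met whenever recovery is statistically possible. Section~\ref{sec:lower} gives two lower bounds, and Section~\ref{sec:concl} lists open questions.

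\section{Theoretical preliminaries}
\label{sec:prelim}

\begin{table}
\caption{Symbols}
\label{tab:sym}
\centering\small
\begin{tabular}{rl}
\toprule
Symbol & Definition\\
\midrule
$L_0$, $r$ & Known upper bound on $L$; total number of components.\\
$m$, $h$ & Length of a window; number of steps between windows.\\
$\kappa$, $\tau$ & Lower bound on probabilities; upper bound on mixing times.\\
$\sigma_m$, $\sigma^-_{m,h}$ & Forward and backward margins.\\
\midrule
$G^\ell_k$, $p_k$ & Law of $k$ steps given the first state, in chain $\ell$ and in the mixture.\\
$Q_k$, $f_{k,i,j,\alpha}$ & Learned approximation of $p_k$; learned functions bounded by it.\\
$\phi$ & Learned vector of test functions on $m$-trails.\\
\bottomrule
\end{tabular}
\end{table}

\spara{Notation} We write $X_{a..b}=(X_a,\dots,X_b)$ and $G^\ell_k(x_0,\dots,x_k)=\prod_{a=1}^kM^\ell_{x_{a-1}x_a}$. For a signed measure $\mu$ and a vector-valued function $\phi$, let $\mu[\phi]=\sum_x\mu(x)\phi(x)$. The spectral, Frobenius and trace norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Our algorithms receive a bound $L_0\ge L$ and the other numerical parameters in their hypotheses. Running time includes drawing the trails, and $m\ge2$ throughout. Table~\ref{tab:sym} lists the main symbols.

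\subsection{The 3-trail algorithms~\cite{GKV16,ST23}}

For each middle state $j$, the 3-trail probabilities form an $n\times n$ matrix indexed by the previous and the next state. Past and future are independent given $j$ and the chain, so this matrix is a product of two factors with inner dimension $L$. An SVD finds the factors up to a change of basis, which is then determined by a linear system and an eigendecomposition.

Both factors must have rank $L$. Replacing the previous and next state by windows of $m$ states makes this requirement far weaker, but the matrix then has $n^m$ rows. Our task is to find polynomially many functions of a window that preserve its rank and conditioning.

\subsection{New definitions and comparison to earlier work}

\spara{Components} A \emph{component} is a weakly connected component of the transition graph of one chain, with its transition and starting probabilities. There are $r\le nL$ components, and each state lies in exactly $L$ of them. Their grouping into chains does not affect the law of the trails. To \emph{recover $\M$ to accuracy $\epsilon$} is therefore to output $L$ and a list of the components, with exact state sets, each transition row within $\epsilon$ in $\ell_1$, and each starting probability within $\epsilon$. For connected chains this is ordinary recovery up to relabeling.

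\spara{Recurrence and mixing} We call $\M$ \emph{$(h,\kappa)$-recurrent}, where $h\ge1$, if all $s^\ell_i\ge\kappa$ and $(M^\ell)^h_{ij}\ge\kappa$ whenever $i$ and $j$ lie in the same component of chain $\ell$. Positive chains, such as PageRank walks with uniform teleportation, satisfy the second requirement with $h=1$. Let $\pi^\ell_i$ be the stationary probability of $i$ within its component. Recurrence implies $\pi^\ell_i\ge\kappa$.

We call $\M$ \emph{$(\tau,\kappa)$-regular} if all $s^\ell_i,\pi^\ell_i\ge\kappa$ and every component is ergodic with mixing time at most $\tau$. After $a$ steps, the total variation distance to stationarity is then at most $2^{-\lfloor a/\tau\rfloor}$~\cite[Section 4.5]{LP17}.

\spara{Margins} The \emph{margin} of measures $\mu^1,\dots,\mu^L$ is $\min_{\|c\|_1=1}\|\sum_\ell c_\ell\mu^\ell\|_1$. The same quantity is known as observability in the study of partially observed processes~\cite{GMR22}. For a state $j$ and an $m$-trail $x=(x_0,\dots,x_{m-1})$, put
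\[
P^\ell_j(x)=\one[x_0=j]\,G^\ell_{m-1}(x),\qquad
P^{\ell,-}_j(x)=s^\ell_{x_0}\,G^\ell_{m-1}(x)\,(M^\ell)^h_{x_{m-1}j}.
\]
These describe the future and the past of a visit to $j$. The \emph{forward margin} $\sigma_m$ is the minimum over $j$ of the margin of $P^1_j,\dots,P^L_j$. The \emph{backward margin} $\sigma^-_{m,h}$ is defined in the same way from the $P^{\ell,-}_j$.

\spara{What is new and what is borrowed} Li and Liu~\cite{LL22} and Diakonikolas and Kane~\cite{DK24} compress a large tensor one coordinate at a time, using second moments. We follow that plan, and take second moments from two windows of one trail as in~\cite{KTT23}. However, the error bound of~\cite{DK24} is exponential in the order of the tensor. Algorithms for sequence models that avoid such growth~\cite{MKKZ23,LM25} use conditional queries, which we do not have. Our new step is to correct the errors with the third-order form of Schulz's iteration for inverses~\cite{Sch33}. The final diagonalization adapts the observable-operator method of~\cite{MR06,HKZ12,AHK12}.

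\section{Proposed method $\nssvd$}
\label{sec:method}

The laws $G^\ell_k$ are the powers of $G^\ell_1$ under concatenation of trails, so their sum is the inverse of $1-G^\ell_1$. An approximate inverse can be improved by multiplication alone. This suggests that products of inaccurate functions span a space that contains much more accurate ones, and it leads to the following theorem.

\begin{theorem}
\label{thm:main}
Let $\M$ be $(h,\kappa)$-recurrent with $\sigma_m,\sigma^-_{m,h}\ge\sigma>0$. From independent trails of length $2m+h$, the algorithm $\nssvd$ recovers $\M$ to accuracy $\epsilon$ with probability at least $0.9$, in time polynomial in $n,L_0,m,h,1/\kappa,1/\sigma$ and $1/\epsilon$.
\end{theorem}

Most of the work goes into the next lemma, which makes no assumption on the margins.

\begin{lemma}
\label{lem:test}
Let $\M$ be $(h,\kappa)$-recurrent, $\sigma\in(0,1]$ and $\beta=\sigma^2\kappa^2/(8n^3L_0)$. From trails of length $2m+h$, in time polynomial in $n,L_0,m,h,1/\kappa,1/\sigma$, we can construct a polynomial-time computable map $\phi\colon[n]^m\to[-1,1]^{n^2L_0}$ for which the following holds with probability $0.99$. Let $\mu=\sum_\ell\theta_\ell G^\ell_{m-1}$, where each $\theta_\ell$ is a function of the two endpoints of the trail and $\sum_\ell\max|\theta_\ell|\le1$. For every such $\mu$,
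\[
\|\mu\|_1\ge\sigma\quad\Longrightarrow\quad\|\mu[\phi]\|_2\ge\beta .
\]
\end{lemma}

The proof follows Algorithm~\ref{alg:main}. Its first three steps are repeated for $k=1,\dots,m-1$.

\begin{enumerate}
\item \emph{Self-Correction}: Suppose a dictionary of functions represents the laws of fewer than $k$ steps with error about $\eta$. Products of five of its members then represent the laws of $k$ steps with error about $\eta^3$.
\item \emph{Regression}: A linear map turns the expectations of bounded statistics into these representations. It raises the error to about $\eta^{3/2}$.
\item \emph{Compression}: Two windows of the same trail reveal $L_0$ combinations that suffice for each pair of endpoints. All losses so far are polynomial factors, so the error is again below $\eta$.
\item \emph{Eigendecomposition}: The final dictionary gives $\phi$, and $\phi$ reveals the components through each state.
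\item \emph{Merging Components}: We match the components found at different states.
\end{enumerate}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\nssvd$ (Newton--Schulz SVD)}\label{alg:main}
\KwData{Independent trails of length $2m+h$}
\KwResult{$L$ and the components of $\M$}
Start the dictionary with the unit $\e$ and the scaled edge indicators\;
\For{$k=1,\dots,m-1$}{
 Form all products of five dictionary members of total degree $k$\;
 \For{$i,j\in[n]$}{
  Compute the regression map $S_{ij}$ of Lemma~\ref{lem:reg}\;
  Estimate and factor the matrix $C$ in~\eqref{eq:pair}\;
 }
 Compute $Q_k$ by~\eqref{eq:Q} and add the functions $f_{k,i,j,\alpha}$ to the dictionary\;
}
$\phi\gets(f_{m-1,i,j,\alpha}/Q_{m-1})_{i,j,\alpha}$\;
Estimate the matrices in~\eqref{eq:H}; obtain $L$ and the matrices~\eqref{eq:T} by SVD\;
For each state, diagonalize a random combination of the matrices~\eqref{eq:E}\;
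Merge the records that describe the same component\;
\end{algorithm}

\subsection{Self-Correction}

Consider real functions on trails of bounded length. A function has \emph{degree} $k$ if it is supported on trails with $k$ steps. Define
\[
(f*g)(x_0,\dots,x_k)=\sum_{a=0}^kf(x_0,\dots,x_a)\,g(x_a,\dots,x_k),\qquad
\|f\|=\max_{i}\sum_{x:\,x_0=i}|f(x)| .
\]
The product is associative, degrees add, and $\|f*g\|\le\|f\|\,\|g\|$. The unit $\e$ is the indicator of the trails with no steps. We have $G^\ell_0=\e$, $G^\ell_a*G^\ell_b=G^\ell_{a+b}$ and $\|G^\ell_a\|=1$.

A \emph{kernel} is a nonnegative function of one degree that sums to one for each first state. Products of kernels are kernels, and are sampled by concatenation. The law $p_k$ of $X_{1..k+1}$ given $X_1$ is a kernel, and it satisfies
\begin{equation}
\label{eq:dom}
p_k(x)=\frac{\sum_\ell s^\ell_{x_0}G^\ell_k(x)}{\sum_\ell s^\ell_{x_0}}\ \ge\ \kappa\sum_\ell G^\ell_k(x).
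\end{equation}

The dictionary consists of \emph{atoms}. An atom is a function $f$ together with a kernel $Q\ge|f|$, such that we can evaluate both and sample from $Q$. The \emph{cost} of a linear combination is the $\ell_1$ norm of its coefficients. The initial atoms are $\e$, with kernel $Q_0=\e$, and the $n^2$ edge indicators divided by $n$, with the uniform kernel of degree one. Round $k$ adds atoms $f_{k,i,j,\alpha}$ of degree $k$, for $i,j\in[n]$ and $\alpha\in[L_0]$. They share a kernel $Q_k$, and $f_{k,i,j,\alpha}$ is supported on trails from $i$ to $j$.

Fix
\[
B=n^2L_0/\kappa^2,\qquad K=2mB,\qquad \eta=\min\{K^{-30},\ \beta/(nK)\},\qquad\lambda=K^6\eta^3 .
\]
The dictionary never has more than $K$ atoms. We maintain two properties after round $k$:
\begin{itemize}
\item[(A$_k$)] $\|Q_k-p_k\|\le2k\eta$.
\item[(B$_k$)] For each $\ell$, some combination $u^\ell_k$ of the atoms $f_{k,i,j,\alpha}$ has cost at most $B$ and satisfies $\|G^\ell_k-u^\ell_k\|\le K\eta$.
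\end{itemize}
The algorithm does not know the combinations $u^\ell_k$. Only their existence matters.

\begin{lemma}
\label{lem:ns}
Assume \textup{(B$_a$)} for $1\le a<k$. Each $G^\ell_k$ is within $\lambda$ of a combination, of cost at most $K^5$, of products of five existing atoms of total degree $k$.
\end{lemma}

\begin{proof}
Omit $\ell$, and discard all terms of degree above $k$. With $u_0=\e$, put
\[
G=\sum_{a=0}^kG_a,\qquad U=\sum_{a=0}^{k-1}u_a,\qquad Z=\e-G_1,\qquad R=\e-Z*U.
\]
Since $G*Z=\e$, we have $G=U+G*R$. Substituting this identity into itself twice gives
\begin{equation}
\label{eq:ns}
G=\big(3U-3\,U*Z*U+U*Z*U*Z*U\big)+G*R*R*R .
\end{equation}
Let $R_a$ be the part of $R$ of degree $a$. Then $R_0=0$, and for $1\le a<k$,
\[
\|R_a\|=\|G_1*u_{a-1}-u_a\|\le\|u_{a-1}-G_{a-1}\|+\|G_a-u_a\|\le2K\eta .
\]
The degree-$k$ part of $G*R*R*R$ is a sum of at most $k^3$ terms $G_{a_0}*R_{a_1}*R_{a_2}*R_{a_3}$ with $a_1,a_2,a_3\ge1$. These three indices are all less than $k$. The sum therefore has norm at most $(2kK\eta)^3\le\lambda$.

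As combinations of atoms, $U$ has cost at most $1+(k-1)B\le K/2$, and $Z$ has cost $1+n^2\le K/2$. Expand the bracket in~\eqref{eq:ns}, pad short products with $\e$, and keep the terms of degree $k$. The cost is at most $7(K/2)^5\le K^5$.
\end{proof}

\subsection{Regression}

Let $\psi=(\psi_1,\dots,\psi_d)$, with $d\le K^5$, list the products of five atoms of total degree $k$. Each is bounded in absolute value by the product of the five kernels. Let $\rho$ be the average of these $d$ product kernels, and put $g=\psi/(d\rho)$, with $0/0=0$. Then $\|g(x)\|_2\le\|g(x)\|_1\le1$. Lemma~\ref{lem:ns} gives vectors $c_\ell$ with
\begin{equation}
\label{eq:rep}
\|G^\ell_k-\rho\langle c_\ell,g\rangle\|\le\lambda,\qquad\|c_\ell\|_2\le K^{10}.
\end{equation}

Fix endpoints $i,j$. Let $g_{ij}$ and $G^\ell_{k,ij}$ equal $g$ and $G^\ell_k$ on trails from $i$ to $j$, and zero elsewhere. Put
\[
b_\ell=\sum_xG^\ell_k(x)g_{ij}(x),\qquad\Gamma=\sum_x\rho(x)g_{ij}(x)g_{ij}(x)^\top .
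\]
By sampling from $\rho$, we compute a positive semidefinite $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_2\le\lambda$. Let $\Lambda=\hat\Gamma+\lambda I$.

\begin{lemma}
\label{lem:reg}
The linear map $S_{ij}(y)=\rho\,\langle g_{ij},\Lambda^{-1}y\rangle$ satisfies
\[
\|S_{ij}(y)\|\le\|y\|_2/\sqrt\lambda\qquad\text{and}\qquad\|S_{ij}(b_\ell)-G^\ell_{k,ij}\|\le4K^{10}\sqrt\lambda .
\]
\end{lemma}

\begin{proof}
We have $\Lambda\succeq\Gamma$ and $\Lambda\succeq\lambda I$. Cauchy--Schwarz gives $\|S_{ij}(y)\|^2\le y^\top\Lambda^{-1}\Gamma\Lambda^{-1}y\le\|y\|_2^2/\lambda$.

By~\eqref{eq:rep}, $\|b_\ell-\Gamma c_\ell\|_2\le\lambda$, and hence $\|b_\ell-\Lambda c_\ell\|_2\le\lambda+2\lambda K^{10}$. Also by~\eqref{eq:rep}, $S_{ij}(\Lambda c_\ell)=\rho\langle g_{ij},c_\ell\rangle$ is within $\lambda$ of $G^\ell_{k,ij}$. Apply the first bound to $y=b_\ell-\Lambda c_\ell$.
\end{proof}

Our choice of $\eta$ leaves room for the remaining losses:
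\begin{equation}
\label{eq:room}
5nK^{10}\sqrt\lambda=5nK^{13}\eta^{3/2}\le5nK^{-2}\eta\le\eta/2 .
\end{equation}

\subsection{Compression}

\spara{The new kernel} Estimate $\E[g_{ij}(X_{1..k+1})\mid X_1=i]$ within $\lambda$ in $\ell_2$, apply $S_{ij}$, and sum over $i,j$. Call the result $\hat p$. The expectation is a convex combination of the $b_\ell$ with the weights in~\eqref{eq:dom}. Lemma~\ref{lem:reg} and~\eqref{eq:room} therefore give $\|\hat p-p_k\|\le\eta$. For a trail $x$ with $k-1$ steps and a state $y$, define
\begin{equation}
\label{eq:Q}
Q_k(x,y)=Q_{k-1}(x)\,\frac{|\hat p(x,y)|}{\sum_{y'}|\hat p(x,y')|},
\end{equation}
where the fraction is $1/n$ if its denominator vanishes.

For nonnegative vectors $v,v'$, rescaling $v'$ to the mass of $v$ gives a vector within $2\|v-v'\|_1$ of $v$. If $v'=0$, the same holds for any nonnegative vector of that mass. Apply this to $v=p_k(x,\cdot)$, whose mass is $p_{k-1}(x)$, and $v'=|\hat p(x,\cdot)|$. Summing over $x$ gives $\|Q_k-p_k\|\le\|Q_{k-1}-p_{k-1}\|+2\eta$, which proves (A$_k$).

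\spara{The new atoms} Fix $i,j$ again. By the Markov property,
\begin{equation}
\label{eq:pair}
C\coloneqq\E\big[g_{ij}(X_{1..k+1})\,g_{ij}(X_{k+1+h..2k+1+h})^\top\big]=\sum_\ell\gamma_\ell\,b_\ell b_\ell^\top,\qquad\gamma_\ell=s^\ell_i\,(M^\ell)^h_{ji}.
\end{equation}
Here $\sum_\ell\gamma_\ell\le1$. By recurrence, $\gamma_\ell\ge\kappa^2$ whenever $G^\ell_{k,ij}\ne0$. Write $C=WW^\top$, where $W\in\R^{d\times L_0}$ has the columns $\sqrt{\gamma_\ell}\,b_\ell$ followed by zero columns.

Compute a symmetric estimate of $C$ with spectral error at most $\lambda^2/(4L_0)$. Keep its $L_0$ largest eigenvalues, replace negative ones by zero, and write the result as $\hat C=\hat W\hat W^\top$ with $\hat W\in\R^{d\times L_0}$. Weyl's inequality gives $\|\hat C-C\|_2\le\lambda^2/(2L_0)$. The difference has rank at most $2L_0$, so $\|\hat C-C\|_*\le\lambda^2$. Minimizing over orthogonal matrices $\Omega$,
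\[
\min_\Omega\|\hat W-W\Omega\|_F^2=\operatorname{tr}C+\operatorname{tr}\hat C-2\|C^{1/2}\hat C^{1/2}\|_*\le\|C^{1/2}-\hat C^{1/2}\|_F^2\le\|C-\hat C\|_*\le\lambda^2 .
\]
The second inequality is that of Powers and St{\o}rmer~\cite{PS70}, valid for all positive semidefinite matrices. Fix a minimizing $\Omega$.

For $\alpha\in[L_0]$, let $\hat f_\alpha$ be $S_{ij}$ applied to column $\alpha$ of $\hat W$, and let
\[
f^*_\alpha=\sum_\ell\Omega_{\ell\alpha}\sqrt{\gamma_\ell}\,G^\ell_{k,ij}.
\]
Since $\sum_\ell|\Omega_{\ell\alpha}|\sqrt{\gamma_\ell}\le1$, Lemma~\ref{lem:reg} and~\eqref{eq:room} give $\|\hat f_\alpha-f^*_\alpha\|\le\eta$. Define $f_{k,i,j,\alpha}(x)$ by clipping $\kappa\hat f_\alpha(x)$ to the interval $[-Q_k(x),Q_k(x)]$. By~\eqref{eq:dom} we have $|\kappa f^*_\alpha|\le p_k$, so clipping would move $\kappa f^*_\alpha$ by at most $|p_k-Q_k|$ at each trail. Clipping is 1-Lipschitz, and hence
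\[
\|f_{k,i,j,\alpha}-\kappa f^*_\alpha\|\le\eta+2k\eta\le2m\eta .
\]

Whenever $G^\ell_{k,ij}\ne0$, orthogonality of $\Omega$ gives
\[
G^\ell_{k,ij}=\sum_\alpha\frac{\Omega_{\ell\alpha}}{\kappa\sqrt{\gamma_\ell}}\cdot\kappa f^*_\alpha ,
\]
with coefficients of absolute value at most $\kappa^{-2}$. Replace $\kappa f^*_\alpha$ by $f_{k,i,j,\alpha}$ and sum over these pairs $i,j$. The resulting $u^\ell_k$ has cost at most $B$ and error at most $2m\eta B=K\eta$. This proves (B$_k$) and completes the induction.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $Q=Q_{m-1}$, and let $\phi$ have the coordinates $f_{m-1,i,j,\alpha}/Q$. Given $\mu$, put $\mu'=\sum_\ell\theta_\ell u^\ell_{m-1}$. Then $\|\mu-\mu'\|_1\le nK\eta\le\beta\le\sigma/2$. Each $\theta_\ell$ is constant on the support of each atom, so $\mu'=Q\langle z,\phi\rangle$ with $\|z\|_1\le B$. The total mass of $Q$ is $n$. If $\|\mu\|_1\ge\sigma$, Cauchy--Schwarz gives
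\[
\sigma^2/4\le\|\mu'\|_1^2\le n\sum_xQ(x)\langle z,\phi(x)\rangle^2=n\langle z,\mu'[\phi]\rangle\le nB\big(\|\mu[\phi]\|_\infty+\beta\big).
\]
Since $\sigma^2/(4nB)=2\beta$, the claim follows. Section~\ref{sec:time} accounts for the time and the probability of success.
\end{proof}

\subsection{Eigendecomposition}

We now assume the margins of Theorem~\ref{thm:main}. Let $\Phi^+_j$ and $\Phi^-_j$ have the $L$ columns $P^\ell_j[\phi]$ and $P^{\ell,-}_j[\phi]$. By Lemma~\ref{lem:test}, both have smallest singular value at least $\beta$. With $D_{ab}=\diag(M^1_{ab},\dots,M^L_{ab})$,
\begin{equation}
\label{eq:H}
\begin{aligned}
H_j&\coloneqq\E\big[\one[X_{m+h}=j]\;\phi(X_{1..m})\,\phi(X_{m+h..2m+h-1})^\top\big]=\Phi^-_j(\Phi^+_j)^\top,\\
H_{ab}&\coloneqq\E\big[\one[X_{m+h}=a,X_{m+h+1}=b]\;\phi(X_{1..m})\,\phi(X_{m+h+1..2m+h})^\top\big]=\Phi^-_aD_{ab}(\Phi^+_b)^\top .
\end{aligned}
\end{equation}
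We estimate every expectation in this subsection within $\zeta$ in norm, and mark estimates by hats. Here \emph{polynomial} means polynomial in $n,L_0,m,h,1/\kappa,1/\sigma$, and \emph{small} means at most $\sqrt\zeta$ times a polynomial. We take $\zeta$ to be a sufficiently small inverse polynomial times $\epsilon^2$.

The matrix $H_j$ has rank $L$, and its nonzero singular values are at least $\beta^2$. So $L$ is the number of singular values of $\hat H_j$ above $\beta^2/2$. Let the columns of $U_j,V_j$ be the corresponding left and right singular vectors. The matrix
\[
Z_j=U_j^\top H_jV_j=(U_j^\top\Phi^-_j)\,Y_j,\qquad Y_j\coloneqq(\Phi^+_j)^\top V_j,
\]
has smallest singular value at least $\beta^2-2\zeta$. Thus $Y_j$, $Y_j^{-1}$ and $Z_j^{-1}$ have polynomial norms, and we can compute with error $\zeta$ times a polynomial the matrices
\begin{equation}
\label{eq:T}
T_{ab}=Z_a^{-1}U_a^\top H_{ab}V_b=Y_a^{-1}D_{ab}Y_b .
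\end{equation}

The block matrix $T=(T_{ab})$ is conjugate, by $\diag(Y_1,\dots,Y_n)$, to the stochastic matrix $D=(D_{ab})$. Let $t=h\lceil\kappa^{-1}\ln(1/\zeta)\rceil$. In the maximum row sum norm, $\|(D+D')^t-D^t\|\le(1+\|D'\|)^t-1$ for any $D'$. Hence $\hat T^t-T^t$ is small. Within a component, every $h$ steps contract total variation by a factor $1-\kappa$, so $t$ steps reach stationarity up to $\zeta$.

Fix a state $j$. Up to small errors, the products $(\hat T^t)_{ja}\hat T_{ab}(\hat T^t)_{bj}$ therefore equal
\begin{equation}
\label{eq:E}
E_{ab}=Y_j^{-1}\diag(x^1_{ab},\dots,x^L_{ab})\,Y_j ,
\end{equation}
where $x^\ell_{ab}=\pi^\ell_j\pi^\ell_aM^\ell_{ab}$ if $a$ lies in the component of $j$ in chain $\ell$, and $x^\ell_{ab}=0$ otherwise.

The matrices $x^\ell$ are well separated. For $\ell\ne\ell'$, the forward margin gives $\|P^\ell_j-P^{\ell'}_j\|_1\ge2\sigma$. Coupling the two trails step by step shows that some state $a$, common to both components of $j$, has
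\begin{equation}
\label{eq:rows}
\|M^\ell_{a\cdot}-M^{\ell'}_{a\cdot}\|_1\ge2\sigma/m .
\end{equation}
These rows are the normalizations of $x^\ell_{a\cdot}$ and $x^{\ell'}_{a\cdot}$, which have mass at least $\kappa^2$. So $\|x^\ell_{a\cdot}-x^{\ell'}_{a\cdot}\|_1\ge\kappa^2\sigma/m$.

Draw $\theta$ uniformly from $[0,1]^{n\times n}$. Conditioning on all coordinates but one shows that, for $x\ne0$,
\begin{equation}
\label{eq:anti}
\Pr\big[\,|\langle\theta,x\rangle|\le\delta\max_{a,b}|x_{ab}|\,\big]\le2\delta .
\end{equation}
With probability $0.99$, for all $j$ at once, the $L$ numbers $\langle\theta,x^\ell\rangle$ are thus an inverse polynomial apart. After conjugation by $Y_j$, the matrix $\sum\theta_{ab}\hat E_{ab}$ is a small perturbation of the diagonal matrix with these entries. Integrating the resolvent around each entry shows that it has $L$ simple real eigenvalues. It also shows that the eigenprojectors of $\sum\theta_{ab}\hat E_{ab}$ equal
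\[
\Pi_\ell=Y_j^{-1}e_\ell e_\ell^\top Y_j
\]
up to order and small errors.

Now $x^\ell_{ab}=\operatorname{tr}(\Pi_\ell E_{ab})$. Thresholding the estimated row sums at $\kappa^2/2$ gives the state set of the component, and normalizing its rows gives the transition probabilities with small error. For the starting probabilities, estimate
\begin{align*}
y&=V_j^\top\,\E\big[\one[X_1=j]\,\phi(X_{1..m})\big]=Y_j^\top(s^1_j,\dots,s^L_j)^\top,\\
z&=Z_j^{-1}U_j^\top\,\E\big[\one[X_{m+h}=j]\,\phi(X_{1..m})\big]=Y_j^{-1}(1,\dots,1)^\top .
\end{align*}
Then $s^\ell_j=y^\top\Pi_\ell z$.

\subsection{Merging Components}

Each state $j$ has produced $L$ records, each holding a state set, its transition rows and the starting probability at $j$. By the choice of $\zeta$, all errors are below $\min\{\epsilon,\sigma/(2m)\}$. Merge two records if their state sets agree and all their rows are within $\sigma/m$ in $\ell_1$. Records of the same component pass this test. Distinct components with the same state set belong to different chains, and fail it by~\eqref{eq:rows}. The merged records recover $\M$.

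\subsection{Running Time}
\label{sec:time}

We estimate polynomially many expectations of bounded functions to inverse-polynomial accuracy, with fresh samples each time. The only conditioning is on the events $X_1=i$, which have probability at least $\kappa$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $0.99$. For the same reason, the algorithm tolerates data whose law is within a sufficiently small inverse polynomial of the model in total variation.

To evaluate the dictionary at a trail $x$, tabulate all atoms and kernels, in order of degree, on the $O(m^2n)$ trails $(x_a,\dots,x_b,y)$ with $y\in[n]$. The recursive definitions refer only to these trails, so this takes polynomial time. We sample from $Q_k$ one state at a time by~\eqref{eq:Q}. To keep bit lengths polynomial, round the values of $\hat p$ and $\hat f_\alpha$ to the nearest multiple of $\eta n^{-m}$. This adds at most the $\eta/2$ left unused in~\eqref{eq:room}. The rest is linear algebra in polynomial dimension. This completes the proofs of Lemma~\ref{lem:test} and Theorem~\ref{thm:main}. \qed

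\section{Choosing the parameters}
\label{sec:param}

The algorithm finds $L$ itself, but it needs a window length $m$ and a gap $h$. We show that any length at which recovery is statistically possible can serve as $m$.

Let $\M$ be $(\tau,\kappa)$-regular. A \emph{neighbor} of $\M$ is a mixture with the same transition matrices, whose starting probabilities each differ from those of $\M$ by at most $\kappa/2$. An \emph{informed estimator} knows the transition matrices, has unlimited time, and must succeed with probability $2/3$ on every neighbor. Any learner for a class that contains these neighbors is in particular an informed estimator.

We use the usual two-point argument. If the $m$-trail laws of two neighbors are less than $1/(3N)$ apart in total variation, the laws of $N$ trails are less than $1/3$ apart. Some output of the estimator is then correct for both.

\spara{Exact recovery} The forward margin alone decides whether the mixture can be recovered.

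\begin{theorem}
\label{thm:nogap}
Let $\M$ be $(\tau,\kappa)$-regular.
\begin{enumerate}
\item[(a)] If an informed estimator recovers the mixture to accuracy $\kappa^2/(65L)$ from $N\ge1$ trails of length $m$, then $\sigma_m\ge1/(2N)$.
\item[(b)] If $\sigma_m\ge\sigma$, then $\nssvd$ recovers $\M$ to any accuracy $\epsilon$, with probability $0.9$, from trails of length
\[
2m+\tau\big\lceil\log_2\big(2/(\kappa^2\sigma)\big)\big\rceil ,
\]
in time polynomial in $n,L_0,m,\tau,1/\kappa,1/\sigma,1/\epsilon$.
\end{enumerate}
Under the hypothesis of (a), the running time is therefore polynomial in $N$ and the other parameters.
\end{theorem}

\begin{proof}
(a) Suppose $\sigma_m<1/(2N)$, and let $j$ and $c$ attain the margin. Taking total masses gives $|\sum_\ell c_\ell|\le\sigma_m$. Subtract this sum from $c_1$. The resulting vector $c'$ has sum zero and satisfies
\[
\tfrac12\le\|c'\|_1\le\tfrac32,\qquad\|c'\|_\infty\le1,\qquad\Big\|\sum_\ell c'_\ell P^\ell_j\Big\|_1\le2\sigma_m .
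\]
Change its sign if necessary so that $\sum_\ell c'_\ell s^\ell_j\ge0$. Adding $\kappa c'_\ell/2$ to each $s^\ell_j$ gives a neighbor at total variation distance at most $\kappa\sigma_m/2<1/(3N)$. It increases $\sum_\ell(s^\ell_j)^2$ by at least $\kappa^2\|c'\|_2^2/4\ge\kappa^2/(16L)$.

Some output has accuracy $\epsilon_0=\kappa^2/(65L)$ for both mixtures. Their starting probabilities at $j$ then agree within $2\epsilon_0$ up to order. So their sums of squares differ by at most $4\epsilon_0<\kappa^2/(16L)$, a contradiction.

(b) Let $h=\tau\lceil\log_2(2/(\kappa^2\sigma))\rceil$. Within a component, $|(M^\ell)^h_{ij}-\pi^\ell_j|\le\kappa^2\sigma/2$, so $\M$ is $(h,\kappa/2)$-recurrent. The restriction of $P^{\ell,-}_j$ to trails that start at $j$ is within $\kappa^2\sigma/2$ of $s^\ell_j\pi^\ell_jP^\ell_j$ in $\ell_1$. The latter measures have margin at least $\kappa^2\sigma$. Hence $\sigma^-_{m,h}\ge\kappa^2\sigma/2$, and Theorem~\ref{thm:main} applies.
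\end{proof}

\spara{Separated chains} The \emph{flow} of a component is the stationary law of one step, $F_{ab}=\pi_aM_{ab}$, extended by zero to $[n]^2$. It determines the state set and the transition probabilities.

\begin{corollary}
\label{cor:sep}
Suppose that for each starting state some rule names the chain behind an $m$-trail, with error at most $1/3$ for every chain. Then $\sigma_m\ge1/3$.

In particular, let $\M$ be $(\tau,\kappa)$-regular, with the flows of distinct components at least $\Delta$ apart in $\ell_1$. Then $\M$ can be recovered in time polynomial in $n,L_0,\tau,1/\kappa,1/\Delta,1/\epsilon$ from trails of length
\[
O\big(\tau\Delta^{-2}\log(2L_0)+\tau\log(2/\kappa)\big).
\]
\end{corollary}

\begin{proof}
Let $\hat\ell$ be the rule for state $j$. The integral of $\operatorname{sign}(c_{\hat\ell(x)})$ against $\sum_\ell c_\ell P^\ell_j$ is at least $(\frac23-\frac13)\|c\|_1$. This proves the first claim.

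For the second, let a trail come from a component with flow $F$, and let $f\colon[n]^2\to[-1,1]$. Consider the sum of the terms $f(X_a,X_{a+1})-\langle f,F\rangle$. From any state, any number of further terms has expected sum at most $\sum_{a\ge0}2\cdot2^{-\lfloor a/\tau\rfloor}=4\tau$ in absolute value. Revealing $\tau$ steps at a time therefore gives a Doob martingale with at most $\lceil m/\tau\rceil$ increments of size $O(\tau)$. By Azuma's inequality, some $m=O(\tau\Delta^{-2}\log(2L_0))$ puts the average of $f$ within $\Delta/3$ of $\langle f,F\rangle$, except with probability $1/(3L_0)$.

Compare each two candidate flows $F,F'$ using $f=\operatorname{sign}(F-F')$, whose two means differ by at least $\Delta$. The true flow wins all its comparisons with probability at least $2/3$. Now apply Theorem~\ref{thm:nogap}(b).
\end{proof}

Kausik et al.~\cite{KTT23} assume that each two chains differ by $\Delta_0$ in $\ell_2$ at some state of stationary probability at least $\alpha$ in both. Their trail length is $\tilde O(L^{3/2}\tau\alpha^{-3}\Delta_0^{-6})$. Their assumption gives $\Delta\ge\alpha\Delta_0/2$, so our length is $\tilde O(\tau\alpha^{-2}\Delta_0^{-2})$. They use far fewer trails, and need no lower bound on the other stationary probabilities.

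We can also allow arbitrary starting distributions, as they do. If only the total weight of each component is at least $\kappa$, discarding the first $\tau\lceil\log_2(2/\kappa)\rceil$ states makes every starting probability at least $\kappa^2/2$. We then recover the transition matrices and the weights.

\spara{Partial recovery} When many chains nearly coincide, the margin can be exponentially small or zero. It may still be possible to learn how the population is distributed over chains. Let component $q\in[r]$ have total starting probability $w_q$ and flow $F^q$, and let $\nu=\sum_qw_q\delta_{F^q}$. We measure error by the transportation distance $\Tran$, the least expected $\ell_1$ distance under a coupling of two distributions on $\R^{n\times n}$.

\begin{theorem}
\label{thm:tran}
Let $\M$ be $(\tau,\kappa)$-regular. Suppose an informed estimator learns $\nu$ within transportation distance $\omega\in(0,1]$ from $N\ge1$ trails of length $m$. Then from trails of length $2m+O(\tau\log(nL_0mN/(\kappa\omega)))$, in time polynomial in $n,L_0,m,\tau,N,1/\kappa,1/\omega$, we can compute a finitely supported $\hat\nu$ such that, with probability $0.9$,
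\[
\Tran(\hat\nu,\nu)=O\big(n^2r^2(\omega/\kappa)^{1/4}\big).
\]
\end{theorem}

So if polynomially many trails suffice for every inverse-polynomial accuracy, then polynomial time does too. The output is formed like a Gauss quadrature rule~\cite{GW69}. Random projections of finitely supported measures are also used in~\cite{DWYZ23,FL23}.

\begin{proof}
Put $\xi=9\omega/\kappa$. We may assume $\xi<1/2$, since otherwise any single flow is a valid output. Take $h\ge\tau\lceil\log_2(2/\kappa)\rceil$, so that $\M$ is $(h,\kappa/2)$-recurrent. Obtain $\phi$ and $\beta$ from Lemma~\ref{lem:test} with $\sigma=\min\{1/N,\omega\}$.

Let $\bar P_q$ be the stationary $m$-trail law of component $q$. Let $A$ have the rows $\sqrt{w_q}\,\bar P_q[\phi]^\top$, and let $v=(\sqrt{w_q})_q$. Draw $\theta$ uniformly from $[0,1]^{n\times n}$ and set
\[
\vartheta_q=\langle\theta,F^q\rangle\in[0,1],\qquad\Theta=\diag(\vartheta_q),\qquad F_e=\diag(F^q_e)\quad(e\in[n]^2).
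\]
By~\eqref{eq:anti}, with probability $0.99$ we have $|F^q_e-F^{q'}_e|\le100r^2|\vartheta_q-\vartheta_{q'}|$ for all $q,q',e$. Interpolation then gives $100r^2$-Lipschitz functions $g_e\colon\R\to[0,1]$ with $F_e=g_e(\Theta)$.

\emph{Step 1: a subspace that we can observe.} Consider the window $X_{h+1..h+m}$, the step $(X_{2h+m},X_{2h+m+1})$ and the window $X_{3h+m+1..3h+2m}$. Given $q$, their joint law is within $3\cdot2^{-\lfloor h/\tau\rfloor}$ of $\bar P_q\otimes F^q\otimes\bar P_q$. With $h$ of the order allowed in the theorem, we can thus estimate $A^\top A$, $A^\top\Theta A$, $A^\top v$ and $A^\top F_ev$ to any inverse-polynomial accuracy.

Take a symmetric estimate of $A^\top A$ with spectral error at most $\beta^2/4$. Let $V$ hold its orthonormal eigenvectors of eigenvalue at least $\beta^2/2$, and let $V_\perp$ hold the others. Then
\[
Z\coloneqq V^\top A^\top AV\succeq\tfrac14\beta^2I,\qquad\|AV_\perp\|_2<\beta .
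\]
The matrix $J=AVZ^{-1/2}$ has orthonormal columns. The inverse square root is $O(\beta^{-3})$-Lipschitz on matrices $\succeq\beta^2I/8$. So we can compute a symmetric $\hat\Theta$ and vectors $\hat v,\hat y_e$ within $\xi$ of $J^\top\Theta J$, $J^\top v$ and $J^\top F_ev$, respectively.

\emph{Step 2: the subspace nearly contains every Lipschitz function.} We claim that if $\varphi$ is a 1-Lipschitz function of the flow with $|\varphi|\le1$, then
\begin{equation}
\label{eq:lip}
\big\|(I-JJ^\top)\big(\sqrt{w_q}\,\varphi(F^q)\big)_q\big\|_2\le\xi .
\end{equation}
Let $z$ be a unit vector with $J^\top z=0$, and put $u_q=\sqrt{w_q}z_q$. Then $\|u\|_1\le1$, and $\mu=\sum_qu_q\bar P_q$ has the form required in Lemma~\ref{lem:test}. Since $V^\top A^\top z=0$, we have $\|\mu[\phi]\|_2=\|A^\top z\|_2<\beta$. Hence $\|\mu\|_1<\sigma$, and in particular $|\sum_qu_q|<\sigma$.

The vector $u'=u-(\sum_qu_q)w$ has sum zero, $\|u'\|_\infty\le2$ and $\|\sum_qu'_q\bar P_q\|_1<2\sigma$. Add to the starting probabilities of each component $q$ its stationary distribution times $\kappa u'_q/4$. This gives a neighbor at total variation distance less than $1/(3N)$, so its distribution of flows is within $2\omega$ of $\nu$. Therefore $\frac\kappa4|\sum_qu'_q\varphi(F^q)|\le2\omega$, and $|\sum_qu_q\varphi(F^q)|\le8\omega/\kappa+\sigma\le\xi$. This proves~\eqref{eq:lip}.

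Taking $\varphi=1$ gives $\|J^\top v\|_2\ge1-\xi$. We rescale $\hat v$ to unit length, after which it is within $3\xi$ of $J^\top v$.

\emph{Step 3: functions of $\hat\Theta$.} We claim that every 1-Lipschitz $g\colon\R\to[-1,1]$ satisfies
\begin{equation}
\label{eq:fun}
\|g(\hat\Theta)\hat v-J^\top g(\Theta)v\|_2=O(\xi^{1/4}).
\end{equation}
For real $t$, let $y(t)=J^\top e^{\mathrm it\Theta}v$. Then
\[
y'(t)=\mathrm iJ^\top\Theta J\,y(t)+\mathrm iJ^\top\Theta(I-JJ^\top)e^{\mathrm it\Theta}v .
\]
Applying~\eqref{eq:lip} to the cosine and sine bounds the last term by $2(1+|t|)\xi$. So the derivative of $e^{-\mathrm it\hat\Theta}y(t)$ has norm at most $(3+2|t|)\xi$. For every integer $k\neq0$, integration gives
\[
\|e^{\mathrm ik\hat\Theta}\hat v-y(k)\|_2\le\min\{2,\,7k^2\xi\}.
\]
The spectra of $\Theta$ and $\hat\Theta$ lie in $[-\pi/2,\pi/2]$. Extend $g$ from this interval by reflection to a $2\pi$-periodic function $\sum_kc_ke^{\mathrm ikx}$. Then $|c_0|\le1$, and $\sum_kk^2|c_k|^2\le1$ by Parseval's identity. By Cauchy--Schwarz, the left side of~\eqref{eq:fun} is at most
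\[
3\xi+\Big(\sum_{k\ne0}k^{-2}\min\{2,7k^2\xi\}^2\Big)^{1/2}=O(\xi^{1/4}).
\]

\emph{Step 4: the output.} Let $z_a$ be an orthonormal eigenbasis of $\hat\Theta$, with eigenvalues $\hat\vartheta_a$. Output $\hat\nu=\sum_a\hat w_a\delta_{\hat F^a}$, where
\[
\hat w_a=\langle z_a,\hat v\rangle^2,\qquad\hat F^a_e=\langle z_a,\hat y_e\rangle/\langle z_a,\hat v\rangle ,
\]
omitting indices with $\hat w_a=0$. For every $g$ as in Step 3, \eqref{eq:fun} and~\eqref{eq:lip} give
\[
\sum_a\hat w_ag(\hat\vartheta_a)=\langle\hat v,g(\hat\Theta)\hat v\rangle=\sum_qw_qg(\vartheta_q)+O(\xi^{1/4}).
\]
By Kantorovich duality, $\sum_a\hat w_a\delta_{\hat\vartheta_a}$ and $\sum_qw_q\delta_{\vartheta_q}$ are $O(\xi^{1/4})$ apart in transportation distance. The map $(g_e)_e$ sends the second measure to $\nu$ and stretches distances by at most $100n^2r^2$. Finally, \eqref{eq:fun} applied to $g_e/(100r^2)$ gives
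\[
\sum_a\hat w_a|\hat F^a_e-g_e(\hat\vartheta_a)|\le\|\hat y_e-g_e(\hat\Theta)\hat v\|_2=O(r^2\xi^{1/4}).
\]
Summing over $e$ shows that the image of the first measure is within $O(n^2r^2\xi^{1/4})$ of $\hat\nu$. The triangle inequality finishes the proof.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\spara{The factor two} For $h=1$, the length $2m+1$ in Theorem~\ref{thm:main} cannot be lowered to $2m-2$. This follows from the classical example of coin mixtures (see~\cite{RSS14}). Take $2m$ distinct biases in $(0,1)$. The divided difference at these points has alternating signs and annihilates all polynomials of degree at most $2m-2$. Its normalized positive and negative parts are two different mixtures of $m$ coins with the same law on $2m-2$ tosses. As mixtures of two-state chains, both have positive margins at window length $m$, because Vandermonde matrices are nonsingular.

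\spara{The need for mixing} A statistical query algorithm sees the data only through expectations of $[-1,1]$-valued functions, each up to a given tolerance. Our algorithms are of this kind. Within this class, the mixing term in Theorem~\ref{thm:nogap}(b) cannot be replaced by a constant multiple of $m$ for all irreducible chains. The proof uses the Fourier argument of Blum et al.~\cite{BFJ94}.

\begin{proposition}
For every integer $C\ge1$ there are mixtures of irreducible chains with $\sigma_m\ge1/3$ and the following properties. The numbers $n$ and $m$, and the inverses of all starting and stationary probabilities, are polynomial in $L$. No statistical query algorithm with polynomially many queries of inverse-polynomial tolerance recovers them to accuracy $1/2$ from trails of length $Cm$.
\end{proposition}

\begin{proof}
For large $k$, take a prime $p\in[3Ck,6Ck]$ and let $L=p^k$. Divide a cycle of $pL$ positions into $p$ consecutive blocks of size $L$, indexed by $\mathbb F_p$. Choose one secret position in each block, independently and uniformly. A state is a position together with a value in $\mathbb F_p$.

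There is one chain for each polynomial $z$ over $\mathbb F_p$ of degree less than $k$. It moves to the next position and draws a uniform value, except that at the secret position of block $b$ it overwrites this value by $z(b)$ with probability $1-1/(3k)$. Starting probabilities are uniform. The chains are irreducible and periodic, with stationary probabilities at least $1/(3kn)$. A trail of length $m=(k+1)L+1$ crosses $k$ whole blocks after its first state. Interpolation then finds $z$ with probability at least $2/3$, so $\sigma_m\ge1/3$ by Corollary~\ref{cor:sep}.

Consider trails of length $pL\ge Cm$, and fix the starting position. Any $k$ values of a uniformly random $z$ are independent and uniform. So a nontrivial character of the sequence of values has mean zero unless it is supported on secret positions and involves more than $k$ of them. Such a character is specified by one of at most $p^p\le L^{6C}$ coefficient patterns. For each pattern, it is uniform over at least $L^k$ distinct characters as the secret varies.

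By Parseval's identity, the mean of a query thus differs from its mean under uniform values by at most $L^{6C-k/2}$ on average over the secret. With probability $1-o(1)$, all of $L^{k/8}$ queries of tolerance $L^{-k/8}$ can be answered as if the values were uniform. These answers do not depend on the secret, whereas a correct output determines it.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For regular mixtures of Markov chains, recovery from polynomially many trails implies recovery in polynomial time, once the trail length is doubled and logarithmically many mixing times are added. This holds both for recovery of every chain and for recovery in transportation distance. We leave three questions open: whether the degree of the polynomial can be made practical, whether the dependence on the smallest stationary probability can be removed, and whether the loss of accuracy in Theorem~\ref{thm:tran} can be made independent of $n$ and $L$.

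\appendix
\section{Appendix (Example)}
\label{sec:example}

Let $L=2^k$, and let $n$ be a multiple of $2k$. Give each pair $(i,j)$ a label $(a,\varepsilon)\in[k]\times\{\pm1\}$, unknown to the learner, so that all labels occur equally often in each row. For $z\in\{\pm1\}^k$, put
\[
M^z_{ij}=\frac{1+\varepsilon z_a/2}{n},\qquad s^z_i=\frac1{nL}.
\]
All transition probabilities are at least $1/(2n)$, so the mixture is $(2,1/(nL))$-regular.

The probability of a trail of length at most $k$ is a polynomial of degree less than $k$ in $z$. Multiplying the starting probabilities by $1+\frac12\prod_az_a$ therefore leaves the law of these trails unchanged. No method can recover the mixture from them, and a table of longer trails has more than $n^{\log_2L}$ entries.

Now take $m=k+1$. For $S\subseteq[k]$, define a statistic $f_S$ from the first $|S|$ steps. It is the product of their signs $\varepsilon$ if their indices $a$ form exactly the set $S$, and zero otherwise. The labels of successive steps are independent given $z$, so from any starting state
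\[
\E_zf_S=\frac{|S|!}{(2k)^{|S|}}\prod_{a\in S}z_a .
\]
The coefficient is at least $(2e)^{-k}$. By Parseval's identity, every $c$ with $\|c\|_1=1$ has a set $S$ with $|\sum_zc_z\prod_{a\in S}z_a|\ge\|c\|_2\ge2^{-k/2}$. Hence $\sigma_m\ge(2\sqrt2\,e)^{-k}\ge L^{-3}$. Theorem~\ref{thm:nogap}(b) recovers this mixture in time polynomial in $n$, $L$ and $1/\epsilon$, from trails of length $O(\log(nL))$.

\end{document}
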